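# The exact price of differential privacy in linear regression from sufficient statistics: optimal and adaptive prediction at every instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2018) introduced AdaSSP and AdaOPS, two private least squares algorithms that adapt to $\|\theta^*\|$ and to the smallest eigenvalue of the design. Both see the data only through the sufficient statistics. We determine how far algorithms of this kind can be improved in high dimension, instance by instance and including the constant. Every rotation-equivariant $(\epsilon,\delta)$-private algorithm based on the sufficient statistics has excess loss at least $(\mathsf{OPT}-o(1))\sqrt{2d\log(1/\delta)}/\epsilon$, even if it was designed for the instance at hand. Here $\mathsf{OPT}$ is the value of an explicit convex problem over spectral filters. A single algorithm, which knows nothing about the instance, attains this bound. The formula shows that the familiar factor $\|\theta^*\|^2$ is a price for the spread of the spectrum. It is absent on orthogonal designs, where AdaSSP loses an arbitrarily large factor.

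## 1 Introduction

Least squares depends on a data set only through $X^TX$ and $X^T\mathbf y$, and so do most of its differentially private versions. They perturb these statistics, perturb the objective, or sample from a posterior. Wang (2018) made two such methods adaptive. For features of norm at most $1$ and labels bounded by $Y$, the resulting algorithms AdaSSP and AdaOPS have excess loss
$$\tilde O\left((Y^2+\|\theta^*\|^2)\Big(\frac{\sqrt d}{\epsilon}\wedge\frac{d}{\epsilon^2\lambda_{\min}(X^TX)}\Big)\right).$$
AdaSSP remains the standard baseline for this problem (Lev et al., 2026).

**What is left to improve?** Wang argues for near optimality on every instance by comparing this bound with minimax lower bounds. That comparison measures a data set against the hardest one with the same $\|\theta^*\|$ and $\lambda_{\min}$. It does not identify the best error on the data set itself, or say whether one algorithm can achieve it everywhere. It also ignores constants, which often decide between methods in practice.

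We make three contributions.

1. We prove a lower bound that holds at each instance and has the exact constant under $(\epsilon,\delta)$-differential privacy. The proof uses no prior and no fingerprinting code. It rests on the fact that one extra row can give the sufficient statistics an exact reflection symmetry.
2. We give an algorithm, AdaSF, that attains the bound at all instances simultaneously. Thus the class we study has an asymptotically best member, and adaptivity costs nothing to first order.
3. We evaluate the bound on examples. This shows where the factor $\|\theta^*\|^2$ comes from, and gives sharp worst-case constants in two regimes.

**Outline.** Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the main results, and Section 5 works out examples. The two theorems are proved in the appendices.

## 2 Notations and setup

A data set $D=(X,\mathbf y)$ has any finite number $n$ of rows $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le Y$. Let $F(\theta)=\frac12\|\mathbf y-X\theta\|^2$ and $\theta^*=(X^TX)^\dagger X^T\mathbf y$. We write $\|\theta\|_A^2=\theta^TA\theta$, and $P_V$ for the orthogonal projection onto $V$. The divided difference of a function is $f[r,s]=(f(r)-f(s))/(r-s)$, with $f[r,r]=f'(r)$.

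**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for every measurable $S$, whenever $D$ and $D'$ differ by adding or removing a row.

Throughout, $\epsilon>0$ and $Y>0$ are fixed, $d\to\infty$, and
$$\delta=\delta_d\to0,\qquad \log(1/\delta)=d^{o(1)}.$$
This includes $\delta=1/n^2$ when $n$ is polynomial in $d$. Put
$$\mu=\frac{\epsilon}{\sqrt{2\log(1/\delta)}},\qquad\lambda=\frac{\sqrt d}{\mu},\qquad H=\frac{X^TX}{\lambda},\qquad b=\frac{X^T\mathbf y}{\lambda}.$$
Up to logarithms, $\lambda$ is the order of the worst-case error, and also the eigenvalue at which the two branches of Wang's bound meet. We will use
$$R=(I+H)^{-1},\qquad v=Rb=(I-R)\theta^*,$$
so $v$ is the ridge solution at level $\lambda$.

**Metric of success.** We measure the optimization error in units of $\lambda$:
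$$\mathrm{Err}(\mathcal A,D)=\frac{\mathbb E[F(\hat\theta)-F(\theta^*)]}{\lambda}=\frac12\,\mathbb E\|\hat\theta-\theta^*\|_H^2 .$$

**The class of algorithms.** An algorithm is *statistic-based* if the law of its output depends only on the exact values of $(X^TX,X^T\mathbf y,\mathbf y^T\mathbf y,n)$. The dependence may be arbitrary. The class contains:

- sufficient statistics perturbation (SSP) and AdaSSP, with any post-processing;
- posterior sampling and AdaOPS;
- objective and output perturbation;
- Gaussian sketching of $(X,\mathbf y)$;
- unclipped full-batch noisy gradient descent.

It does not contain methods that clip or discard individual rows.

An algorithm is *equivariant* if $\mathcal A(XU^T,\mathbf y)$ has the law of $U\mathcal A(X,\mathbf y)$ for every orthogonal $U$. A bound at a single instance needs some such condition, because a constant algorithm can be exactly right there.

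**The profile of an instance.** Let $(h_j,e_j)$ be the eigenpairs of $H$. The *profile* of $D$ is the pair of measures
$$\pi_D=\frac1d\sum_j\delta_{h_j},\qquad\nu_D=\sum_j\langle\theta^*,e_j\rangle^2\,\delta_{h_j}$$
on the compact space $[0,\infty]$, where $\delta_h$ is a point mass. Convergence of profiles means weak convergence to finite measures. Every sequence with bounded $\|\theta^*\|$ has a convergent subsequence.

We identify $[0,\infty]$ with $[0,1]$ through $r=1/(1+h)$, the corresponding eigenvalue of $R$.

## 3 A survey of prior work

### 3.1 Lower bounds

Bassily, Smith and Thakurta (2014) established the worst-case rates of private empirical risk minimization. Steinke and Ullman (2016) showed that a factor $\sqrt{\log(1/\delta)}$ is needed for releasing means. For least squares with unconstrained output and large $n$, Arora et al. (2022) proved a lower bound of order $Y\|\theta^*\|\sqrt d/\epsilon$. All of these concern the hardest instance in a class and hold up to unspecified constants.

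### 3.2 Existing algorithms and our contribution

In the table, $B=\|\theta^*\|$ and $\ell=\lambda_{\min}(H)$.

| Source | Excess loss divided by $\lambda$ | Type |
|---|---|---|
| Wang (2018) | $\tilde O((Y^2+B^2)(1\wedge\ell^{-1}))$ | upper bound |
| Lev et al. (2026) | same form, improved in the failure probability | upper bound |
| Arora et al. (2022) | $\tilde\Omega(YB)$ | worst case, all algorithms |
| This paper | $\mathsf{OPT}(\pi,\nu)+o(1)$ | matching bounds at each instance, for the class of Section 2 |

Under assumptions on leverages, residuals or the data distribution, methods that treat rows individually can beat SSP (Varshney et al., 2022; Brown et al., 2024; Chen et al., 2025). They lie outside our class. Precise high-dimensional asymptotics are known for particular private estimators on random designs (Dwork, Tankala and Zhang, 2024; Bombari et al., 2025). We know of no earlier bound for private least squares that is exact at every instance.

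### 3.3 Other related work

Competing with the best equivariant rule is a classical idea, found in Stein shrinkage (Beran, 1996) and in covariance estimation (Ledoit and Péché, 2011). Our constant $1/4$ comes from the same calculation as in Pinsker (1980).

Asi and Duchi (2020) study instance optimality under privacy through local minimax and unbiasedness. Nikolov and Tang (2024) prove near optimality of Gaussian noise for unbiased mean estimation. Dong, Su and Zhang (2021) used the approximate normality of random projections to analyze additive noise, and that fact also drives our Lemma 6.

AdaSF combines objective perturbation (Kifer, Smith and Thakurta, 2012), propose-test-release (Dwork and Lei, 2009), and a data-dependent noise covariance as in AdaOPS and Brown et al. (2024). The multiplicative stability of ridge regression used in Appendix A is due to Wang (2018).

## 4 Main results: the optimal error at every instance

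A *filter* is a function of the form
$$f(h)=p(r),\qquad p(r)=r+r^2q(r),\qquad q\in C^1[0,1].$$
It defines the estimate $f(H)b$. Ridge regression, $f(h)=1/(h+t)$ with $t>0$, is an example. Define a norm on $\mathbb R^2$ by
$$\Gamma(P,Q)=\max_{0\le c\le1}c\big(|P|+\sqrt{1-c^2}\,|Q|\big).$$
It satisfies $|P|\vee\frac12|Q|\le\Gamma(P,Q)\le|P|+\frac12|Q|$. The cost of a filter is
$$J(f)=\frac12\int h\,(1-hf(h))^2\,\nu(dh)+\frac12\int h\;\Gamma\Big(Yf(h),\ \big\|h'f[h,h']\big\|_{L^2(\nu(dh'))}\Big)^2\pi(dh),\tag{1}$$
and we set
$$\mathsf{OPT}(\pi,\nu)=\inf_fJ(f).$$

The first term of (1) is the bias. The second pays for noise calibrated to the sensitivity of $f(H)b$ at eigenvalue $h$. A new row changes $b$, which contributes $Yf(h)$. It also changes $H$, which contributes a divided difference, as in the Daleckii–Krein formula. For the latter effect the row must spend part of its length in a low-dimensional Krylov space of $(H,b)$, where noise is almost free. This trade-off produces $\Gamma$.

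In the variable $r$, put $\bar\pi=r(1-r)\pi$ and $\bar\nu=(1-r)^2\nu$. Then (1) reads
$$J=\frac12\int r(1-r)\big(1-(1-r)q(r)\big)^2d\nu+\frac12\int\Sigma_p^2\,d\bar\pi,\qquad\Sigma_p(r)=\Gamma\Big(\frac{Yp(r)}{r},\ \|p[r,\cdot]\|_{L^2(\bar\nu)}\Big).\tag{2}$$
These integrands are continuous on $[0,1]$, which defines (1) at $h=\infty$. Note that $\bar\nu_D$ is the spectral measure of $v$.

**Theorem 1.** Let the profiles of $D_d$ converge to $(\pi,\nu)$, and let $\mathcal A_d$ be statistic-based and $(\epsilon,\delta)$-DP.

(i) If the $\mathcal A_d$ are equivariant, then $\liminf_d\mathrm{Err}(\mathcal A_d,D_d)\ge\mathsf{OPT}(\pi,\nu)$.

(ii) Without equivariance, the same bound holds for the error averaged over a uniformly random rotation of the features.

The matching algorithm selects a filter and a noise shape privately. Fix an enumeration of all pairs $(q,g)$ of polynomials with rational coefficients such that $g>0$ on $[0,1]$. As above, $p(r)=r+r^2q(r)$.

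> **Algorithm 1. AdaSF: adaptive spectral filtering**
>
> **Input:** data $X,\mathbf y$; parameters $\epsilon,\delta,Y$; an integer $k\ge4$.
>
> 1. Compute $R$ and $v$. Let $\bar v$ be the projection of $v$ onto the ball of radius $k$.
> 2. For each of the first $k$ pairs $(q,g)$, compute
> $$\rho=\max_{r\in[0,1]}\frac{\Gamma\big(Y(1+rq(r)),\ \|p[r,R]\bar v\|\big)}{g(r)},$$
> $$S=\tfrac12\langle\bar v,R(I-R)q(R)^2\bar v\rangle-\langle\bar v,Rq(R)\bar v\rangle+\tfrac1{2d}\operatorname{tr}\big[R(I-R)g(R)^2\big].$$
> 3. Release these $2k$ numbers and $\|\bar v\|$. Each receives independent Laplace noise of scale $d^{-1/4}$, with the noise clipped to $[-d^{-1/8},d^{-1/8}]$.
> 4. Keep the pairs whose released $\rho$ is at most $1-3/k$. If there are none, or if the released norm exceeds $k-1$, output $0$. Otherwise select the kept pair with the smallest released $S$.
> 5. Draw $Z\sim\mathcal N(0,C/d)$, where $C=g(R)^2+d^{1/4}\sum_{0\le i<2\deg p}R^ivv^TR^i$.
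>
> **Output:** $\hat\theta=v+R\,(q(R)v+Z)$.

**Theorem 2.** There is a sequence $k_d\to\infty$, depending only on $\epsilon$, $Y$ and $(\delta_d)$, for which AdaSF has the following properties.

(i) It is statistic-based, equivariant and, for all large $d$, $(\epsilon,\delta)$-DP.

(ii) If the profiles of $D_d$ converge to $(\pi,\nu)$, then $\mathrm{Err}(\mathrm{AdaSF},D_d)\to\mathsf{OPT}(\pi,\nu)$.

(iii) For every $B<\infty$,
$$\sup_{D:\ \|\theta^*\|\le B}\Big[\mathrm{Err}(\mathrm{AdaSF},D)-\inf_{\mathcal A}\mathrm{Err}(\mathcal A,D)\Big]\to0 .$$
The infimum runs over statistic-based, equivariant, $(\epsilon,\delta)$-DP algorithms and is taken separately for each $D$.

Theorem 2 is proved in Appendix A and Theorem 1 in Appendix B.

**Remarks.** The idea of the lower bound is as follows. Suppose that $w$ is nearly an eigenvector of $X^TX$ and nearly orthogonal to $X^T\mathbf y$. One extra row makes both properties exact, and the output then becomes symmetric under reflection in $w$. By privacy, the original output is almost symmetric too.

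We apply this with $w\propto u+z$, where $u$ is a random near-eigenvector and $z$ is a small tilt toward the signal. It follows that the noise along $u$ must mask the signal along $z$. Optimizing over $z$ is the dual of the sensitivity calculation in (1), which is why the two bounds meet.

## 5 Examples and worst-case constants

**Corollary 3.** Let $\pi=\delta_h$ and $\nu=B_1^2\delta_h+B_2^2\delta_\infty$, with $0<h<\infty$. Then
$$\mathsf{OPT}(\pi,\nu)=\frac{h\,B_1^2\,\Gamma(Y,B_2)^2}{2\big(\Gamma(Y,B_2)^2+h^2B_1^2\big)}.$$

*Proof.* The cost depends only on $a=f(h)$ and $f'(h)$, both of which are free. The second argument of $\Gamma$ in (1) equals $(h^2B_1^2f'(h)^2+B_2^2a^2)^{1/2}$, so $f'(h)=0$ is optimal. It remains to minimize $\frac h2[B_1^2(1-ha)^2+a^2\Gamma(Y,B_2)^2]$ over $a$. ∎

**Where $\|\theta^*\|^2$ comes from.** Take $H=I$ and $\|\theta^*\|=B$. The optimal error is $B^2Y^2/(2(B^2+Y^2))$, which stays below $Y^2/2$ however large $B$ is.

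On these instances AdaSSP uses damping of order $\lambda\sqrt{\log d}$, while its noisy statistics have norm $O_P(\lambda)$. Its output therefore tends to $0$ in probability, and its error is at least $B^2/2-o(1)$. It loses a factor of at least $1+B^2/Y^2$. Every ridge filter also has cost of order at least $B^2$ here, since $a=1/(1+t)$ gives $J\ge\frac{B^2}2[(1-a)^2+a^4/4]$.

Now make one eigenvalue huge and move half of $\|\theta^*\|^2$ onto its eigenvector. Neither $\lambda_{\min}$ nor $\|\theta^*\|$ changes, but Corollary 3 gives $\mathsf{OPT}\ge B^2/20$. So these two quantities do not determine the difficulty of an instance, even up to a constant.

**Corollary 4.** Consider the data sets with $\|\theta^*\|\le B$ and $\lambda_{\min}(H)\ge\ell$. The minimax value of $\mathrm{Err}$ over all statistic-based $(\epsilon,\delta)$-DP algorithms, equivariant or not, converges to
$$M(\ell)=\sup\big\{\mathsf{OPT}(\pi,\nu):\ \pi,\nu\text{ supported on }[\ell,\infty],\ \nu([\ell,\infty])\le B^2\big\}.$$
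Moreover,
$$\tfrac14\max_{B_1^2+B_2^2=B^2}B_1\Gamma(Y,B_2)\le M(0)\le\tfrac14B\,\Gamma(Y,B),\qquad\lim_{\ell\to\infty}2\ell M(\ell)=\Gamma(Y,B)^2 .$$

*Proof.* Theorem 2(ii) and compactness bound the upper limit by $M(\ell)$.

For the lower limit, note that every pair $(H,b)$ with $H\succ0$ comes from a data set. Take $N$ copies of the row $(\lambda b/(NY),Y)$ with $N$ large, and complete $X^TX$ with short rows labelled $0$. Hence every $(\pi,\nu)$ in the supremum is a limit of profiles from the class, with $o(d)$ eigenvalues used to carry $\nu$. The class is rotation invariant, so Theorem 1(ii) applies.

For $f(h)=1/(h+t)$ we have $|h'f[h,h']|\le f(h)$, and therefore
$$J(f)\le\tfrac12\big(t^2B^2+\Gamma(Y,B)^2\big)\sup_{h\ge\ell}\frac h{(h+t)^2}.$$
The choices $t=\Gamma(Y,B)/B$ and $t\to0$ give the two upper bounds. The lower bounds follow from Corollary 3. For the first take $h=\Gamma(Y,B_2)/B_1$. For the second take $h=\ell$, $B_1^2=1/\ell$ and $B_2^2=B^2-1/\ell$. ∎

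In particular $M(0)\sim BY/4$ as $B/Y\to0$. In the well-conditioned limit ($d\to\infty$, then $\ell\to\infty$), the optimal worst-case excess loss is
$$(1+o(1))\ \Gamma(Y,B)^2\ \frac{d\log(1/\delta)}{\epsilon^2\,\lambda_{\min}(X^TX)}.$$

AdaSF achieves error at most $BY/4+B^2/8+o(1)$ for every fixed $B$, without knowing $B$. In our asymptotic sense this removes the condition $Y\lesssim\|\theta^*\|$, a question left open by Wang (2018).

## 6 Conclusion

Among equivariant algorithms that work from the sufficient statistics, private least squares has an asymptotically best estimator. Its error is given by (1). It is a noisy spectral filter, in general not a ridge filter, and it can be tuned privately at no first-order cost.

The results have three limitations.

- They are accurate to $o(\lambda)$, so they do not resolve instances with $\mathsf{OPT}=0$.
- We give no convergence rate and make no claim about the performance of AdaSF at moderate $d$.
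- We do not know whether the constants of Corollary 4 also hold for algorithms that inspect individual rows.

## A Proof of the results for AdaSF

### A.1 Privacy

AdaSF is statistic-based and equivariant by inspection. We fix $k$ and prove privacy for $d\ge d_0(k)$. Constants in this subsection may depend on $k,Y,\epsilon$, but not on the data.

Let $D'$ be $D$ with the row $(x,y)$ added, and put $\eta=1/\lambda=O(d^{-1/2})$. The resolvent identity and the normal equations give
$$L:=R^{-1}R'=I-\eta xx^TR',\qquad v'-v=\eta Rx\,(y-x^Tv')=\eta R'x\,(y-x^Tv).\tag{3}$$
Thus $R'-R$ has rank at most one and norm at most $\eta$. Also
$$\|v'-v\|\le\eta\big(Y+\min(\|v\|,\|v'\|)\big).$$
This implies $\|\bar v'-\bar v\|\le\eta(Y+k)$. If the minimum is at most $k$, use that projection is nonexpansive. Otherwise, first scale both vectors by $k$ over the minimum, which does not change their projections.

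**The release in Step 3.** Each released number has sensitivity $O(\eta)$. Without clipping, the release would be $O(d^{-1/4})$-DP. Clipping changes it with probability at most $(2k+1)e^{-d^{1/8}}=o(\delta)$. So Step 3 is $(o(1),o(\delta))$-DP.

Fix an outcome of Step 3 that is possible under $D$ or $D'$ and leads to Step 5. Since the noise is bounded, for large $d$ both data sets satisfy $\|v\|<k$, and the selected pair has $\rho\le1-2/k$ on both. By composition, it suffices to show that the two output laws are then $((1-1/k)\epsilon,\delta/2)$-indistinguishable.

**The two Gaussians.** Apply the bijection $\theta\mapsto R^{-1}(\theta-v)$ to both outputs. By (3) their laws become
$$\mathcal N\big(q(R)v,\ C/d\big)\qquad\text{and}\qquad\mathcal N\big(\eta x(y-x^Tv')+Lq(R')v',\ LC'L^T/d\big).$$
We have $C\succeq(\min g)^2I$. The difference $LC'L^T-C$ has rank $O(1)$ and norm $O(d^{1/4}\eta)=O(d^{-1/4})$.

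For a monomial $r^j$ of $q$, (3) gives
$$LR'^{\,j}v'-R^jv=\eta\Big(yR^{j+1}x-\sum_{i=0}^{j+1}\langle x,R^{j+1-i}v\rangle R^ix\Big)+O(\eta^2).$$
The sum $\sum_{i=0}^{j+1}r^is^{j+1-i}$ is the divided difference of $r^{j+2}$. Hence the two means differ by $\eta\,\psi(R)x+O(\eta^2)$, where
$$\psi(r)=y\,(1+rq(r))-\langle x,p[r,R]v\rangle .$$

**The size of the shift.** Let $N=\deg p$ and $A=[v,Rv,\dots,R^{N-1}v]$. Write $x=x_1+x_2$, where $x_1$ is the projection of $x$ onto the left singular vectors of $A$ with singular value at least $d^{-1/16}$.

The vector $p[r,R]v$ is a combination of the columns of $A$ with bounded coefficients, so
$$|\psi(r)|\le Y|1+rq(r)|+\|x_1\|\,\|p[r,R]v\|+O(d^{-1/16}).$$
Since $\|x_1\|^2+\|x_2\|^2\le1$ and $C\succeq g(R)^2$, the definition of $\Gamma$ gives
$$\|\psi(R)x_2\|_{C^{-1}}\le\|x_2\|\max_r\frac{|\psi(r)|}{g(r)}\le\rho+o(1).$$

Next, $x_1=Ac$ for some $c$ with $\|c\|\le d^{1/16}$. The polynomial $\psi$ has degree less than $N$ and bounded coefficients. Thus $\psi(R)x_1=\sum_{i<2N}c_i'R^iv$ with $\|c'\|=O(d^{1/16})$. The low-rank part of $C$ then gives
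$$\|\psi(R)x_1\|_{C^{-1}}\le d^{-1/8}\|c'\|=o(1).$$
As $\eta\sqrt d=\mu$, the Mahalanobis distance between the means is at most $(1-2/k+o(1))\mu$.

**The privacy loss.** Take the two laws in either order and whiten the first. They become $\mathcal N(0,I)$ and $\mathcal N(w,(I+E)^{-1})$. Here $\|w\|\le(1-2/k+o(1))\mu$, and $E$ has rank $O(1)$ and norm $O(d^{-1/4})$. Since $\mu\to0$, the log-likelihood ratio at $G\sim\mathcal N(0,I)$ is
$$-\langle(I+E)w,G\rangle+\tfrac12G^TEG+o(1).$$
By Gaussian and $\chi^2$ tail bounds, with probability at least $1-\delta/2$ this is at most
$$(1+o(1))\|w\|\sqrt{2\log(4/\delta)}+O\big(d^{-1/4}\log(1/\delta)\big)+o(1).$$
For large $d$ this is at most $(1-1/k)\epsilon$, as required.

Finally, let $N_k$ be the largest degree of $p$ among the first $k$ pairs. Choose $k_d\to\infty$ so slowly that eventually $d\ge d_0(k_d)$, and $d^{-3/4}k_d^2N_{k_d}\to0$. This proves (i).

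### A.2 Optimization error

Suppose the pair $(q,g)$ is selected. We have $H(v-\theta^*)=-v$ and $RHR=R(I-R)$. So the conditional error equals $\frac12\|v-\theta^*\|_H^2+S$, plus a term $O(d^{-3/4}k_d^2N_{k_d})=o(1)$ from the low-rank noise. Moreover,
$$\tfrac12\|v-\theta^*\|_H^2+S=\tfrac12\int r(1-r)\big(1-(1-r)q\big)^2d\nu_D+\tfrac12\int g^2\,d\bar\pi_D.\tag{4}$$

Let the profiles converge to $(\pi,\nu)$. Fix any pair $(q_0,g_0)$ in the enumeration with $g_0>\Sigma_{p_0}$ on $[0,1]$. Its ratio $\rho$ converges to $\max_r\Sigma_{p_0}/g_0<1$, and $\|v\|\le\|\theta^*\|$ is bounded. So for large $d$ this pair is always kept and Step 5 is always reached.

The score $S$ of the selected pair exceeds that of $(q_0,g_0)$ by at most $2d^{-1/8}$. Therefore $\limsup\mathrm{Err}$ is at most the right side of (4), evaluated at $(q_0,g_0,\pi,\nu)$.

Let $g_0$ tend uniformly to $\Sigma_{p_0}$, and use that rational polynomials are dense in $C^1[0,1]$. By (2), $\limsup\mathrm{Err}\le\mathsf{OPT}(\pi,\nu)$. Theorem 1 supplies the reverse inequality, which proves (ii).

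If (iii) failed, some sequence $(\mathcal A_d,D_d)$ would beat AdaSF by a fixed margin for infinitely many $d$. Along a subsequence with convergent profiles, this contradicts (ii) and Theorem 1. ∎

## B Proof of the lower bound

Part (ii) of Theorem 1 follows from part (i) by applying it to $U^T\mathcal A(XU^T,\mathbf y)$, with $U$ uniformly random. This algorithm is private, statistic-based and equivariant, and its error is the rotation average of the error of $\mathcal A$. From now on, $\mathcal A$ is equivariant.

### B.1 One row creates a symmetry

Let
$$K=\big\{(t_1,t_2):\ |t_1|\le c\ \text{ and }\ |t_2|\le c\sqrt{1-c^2}\ \text{ for some }c\in[0,1]\big\}.$$
The function $c\sqrt{1-c^2}$ is concave, so $K$ is compact and convex. Its support function is $\Gamma$. Hence $K$ is the unit ball of the dual norm $\Gamma^*$.

**Lemma 5.** Let $w$ be a unit vector such that, for some $\tau\in\mathbb R$,
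$$\big(\langle X^T\mathbf y,w\rangle/Y,\ \|(X^TX-\tau I)w\|\big)\in K.$$
Let $U=I-2ww^T$ and $\hat\theta=\mathcal A(D)$. Then for every measurable $\Phi:\mathbb R^d\to[0,1]$,
$$\mathbb E\,\Phi(U\hat\theta)\le e^{2\epsilon}\,\mathbb E\,\Phi(\hat\theta)+(1+e^\epsilon)\delta.\tag{5}$$

*Proof.* Take $c$ as in the definition of $K$. We may assume $c>0$, since otherwise both coordinates vanish. Let $w'=P_{w^\perp}X^TXw$, so that $\|w'\|\le c\sqrt{1-c^2}$. Form $D'$ by adding the row
$$x=cw-w'/c,\qquad y=-\langle X^T\mathbf y,w\rangle/c.$$
It satisfies $\|x\|\le1$ and $|y|\le Y$.

Now $(X^TX+xx^T)w$ is parallel to $w$, and $X^T\mathbf y+xy$ is orthogonal to $w$. So reflecting the features of $D'$ by $U$ leaves its statistics unchanged. By equivariance, the law of $\mathcal A(D')$ is invariant under $U$. Apply privacy from $D$ to $D'$, then this invariance, then privacy from $D'$ to $D$. ∎

### B.2 Approximate symmetries force noise

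**Lemma 6.** Let $V$ be a subspace of dimension $N\ge d^{1/4}$, and let $z\perp V$ with $\|z\|\le d^{-1/4}$. Let $\hat\theta$ be a random vector with $P_V\hat\theta\ne0$ almost surely. Suppose that (5) holds for the reflection in $u+z$, for every unit vector $u\in V$. Then
$$\mathbb E\langle z,\hat\theta\rangle\le(1+o(1))\,\mu\sqrt{\mathbb E\|P_V\hat\theta\|^2/N}+o(1)\sqrt{\mathbb E\langle z,\hat\theta\rangle^2},$$
whenever the right side is finite. The $o(1)$ terms do not depend on $V$, $z$ or $\hat\theta$.

*Proof.* Fix $\gamma>0$ and put $T=\sqrt{2\log(1/\delta)}/(1+\gamma)$. Then $T\to\infty$ and $T=d^{o(1)}$. Draw $u$ uniformly from the unit sphere of $V$, independently of $\hat\theta$. For a vector $\theta$ define
$$\sigma=\|P_V\theta\|/\sqrt N,\qquad\alpha=\langle z,\theta\rangle/\sigma,\qquad G=\langle u,\theta\rangle/\sigma .$$

*The law of $G$.* At $\theta=\hat\theta$, the variable $G$ is independent of $\hat\theta$ and has density proportional to $(1-t^2/N)_+^{(N-3)/2}$. As $T^4/N\to0$, this density is $1+o(1)$ times the standard normal density, uniformly on $[-2T,2T]$. Also $\mathbb P(G>2T)\le e^{-2T^2}$. Put
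$$P_0=\mathbb P(G<-T),\qquad\mathcal E=\{T-(2+\gamma)\epsilon/T<G\le2T\}.$$
Mills' ratio gives
$$\mathbb P(\mathcal E)/P_0\to e^{(2+\gamma)\epsilon},\qquad\delta/P_0\to0.\tag{6}$$

*The test.* Let $\chi$ equal $0$ below $\alpha_0=(1+\gamma)\epsilon/T$, equal $1$ above $\alpha_1=(1+2\gamma)\epsilon/T$, and be linear in between. Set $\Phi_u(\theta)=\chi(\alpha)\mathbf 1\{G<-T\}$, with value $0$ if $\sigma=0$. By independence,
$$\mathbb E\,\Phi_u(\hat\theta)=P_0\,\mathbb E\chi(\alpha).$$

*The effect of the reflection.* Write $e=\|z\|^2$, and let primes denote values at the reflected vector. Direct computation gives
$$\sigma'G'=-\sigma\,\frac{(1-e)G+2\alpha}{1+e},\qquad\sigma'\alpha'=\sigma\,\frac{(1-e)\alpha-2eG}{1+e}.$$
Suppose that $\mathcal E$ holds and $\alpha\ge\alpha_0$. The reflection fixes $V\cap u^\perp$, so $\sigma'\le\sigma\big(1+(G+2\alpha)/\sqrt N\big)$. Substitute this above, and use that $t/(c_1+c_2t)$ is increasing in $t>0$ for $c_1,c_2>0$. We obtain
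$$-G'\ge(1-\iota)\min(G+2\alpha,\,2T),\qquad\alpha'\ge(1-\iota)\min(\alpha,1),$$
where $\iota=O(eT^2+T/\sqrt N)\le d^{-1/8+o(1)}$.

Since $G+2\alpha>T+\gamma\epsilon/T$ and $\iota T^2\to0$, we get $G'<-T$ for large $d$. Since $\chi$ has slope $O(T)$, we also get $\chi(\alpha')\ge\chi(\alpha)-o(1)$. Hence
$$\Phi_u(U\hat\theta)\ge(\chi(\alpha)-o(1))\,\mathbf 1_{\mathcal E}.$$
This holds trivially when $\alpha<\alpha_0$ as well.

*Conclusion.* Average (5) over $u$, divide by $P_0$, and use (6). This gives
$$e^{(2+\gamma)\epsilon}\,\mathbb E\chi(\alpha)\le e^{2\epsilon}\,\mathbb E\chi(\alpha)+o(1).$$
So $\mathbb P(\alpha>\alpha_1)\le\mathbb E\chi(\alpha)=o(1)$. By Cauchy–Schwarz,
$$\mathbb E\langle z,\hat\theta\rangle\le\alpha_1\sqrt{\mathbb E\sigma^2}+o(1)\sqrt{\mathbb E\langle z,\hat\theta\rangle^2}.$$
Finally $\alpha_1=(1+\gamma)(1+2\gamma)\mu$, and we may let $\gamma\to0$ slowly with $d$. ∎

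### B.3 Proof of Theorem 1(i)

Pass to a subsequence along which the error converges to its lower limit $\mathcal R$. We may assume $\mathcal R<\infty$. Adding a tiny isotropic Gaussian to the output preserves all hypotheses and the value $\mathcal R$. So we may also assume that the output has a density.

Let $m$ be the mean of the projection of $\hat\theta$ onto the range of $H$. Define the variance measure
$$\omega_d=\sum_{j:\,h_j>0}h_j\operatorname{Var}\langle e_j,\hat\theta\rangle\ \delta_{r_j},\qquad r_j=1/(1+h_j).$$
Then $2\,\mathrm{Err}=\|m-\theta^*\|_H^2+\omega_d([0,1])$. Along a further subsequence, $\|m-\theta^*\|_H\to\beta$ and $\omega_d\to\omega$ weakly, so
$$2\mathcal R=\beta^2+\omega([0,1]).\tag{7}$$
Below, $r$ and $s$ range over $[0,1]$, and $h(r)=(1-r)/r$.

**Step 1: the limit of the mean.** For $\xi\in C[0,1]$ let $\zeta=R\,\xi(R)v$, a vector in the range of $H$. We have $\langle\zeta,\theta^*\rangle=\int s(1-s)\xi\,d\nu_D$. For every $\theta$, Cauchy–Schwarz gives
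$$|\langle\zeta,\theta-\theta^*\rangle|\le\|\theta-\theta^*\|_H\Big(\int s^3(1-s)\xi^2\,d\nu_D\Big)^{1/2}.\tag{8}$$
In particular $\mathbb E\langle\zeta,\hat\theta\rangle^2=O(1)$.

The functionals $\xi\mapsto\langle\zeta,m-\theta^*\rangle$ are uniformly bounded on $C[0,1]$, so they converge pointwise along a subsequence. By (8) and the Riesz representation theorem, the limit has the form $\int\xi\,\phi_0\,s^3(1-s)\,d\nu$, with $\int\phi_0^2\,s^3(1-s)\,d\nu\le\beta^2$.

Set $\phi(s)=(s+s^3\phi_0(s))/(1-s)$ on $(0,1)$, and $\phi(0)=\phi(1)=0$. Then
$$\langle\zeta,m\rangle\to\Lambda(\xi):=\int\xi\phi\,d\bar\nu,\qquad\int_{(0,1)}h\,(1-h\phi)^2\,d\nu\le\beta^2.\tag{9}$$

**Step 2: the variance.** For $r\in(0,1)$, call $\xi$ *admissible at $r$* if
$$\Gamma^*\Big(\frac1Y\int\xi\,d\bar\nu,\ \ \|(1-s/r)\,\xi(s)\|_{L^2(\bar\nu(ds))}\Big)<1.$$
This is an open condition in $r$. Let $\sigma_*(r)\in[0,\infty]$ be the supremum of $\Lambda(\xi)$ over all $\xi$ admissible at $r$. The function $\sigma_*$ is lower semicontinuous. We claim that
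$$\omega([0,1])\ge\int_{(0,1)}h\,\sigma_*^2\,d\pi.\tag{10}$$

Let $\xi$ be admissible throughout a closed interval $\mathcal I\subset(0,1)$, with $\Lambda(\xi)>0$. Put $z=\zeta/\lambda$, so $\|z\|=O(d^{-1/2})$. Since $(H-h(r)I)R=I-R/r$,
$$\langle X^T\mathbf y,z\rangle=\int\xi\,d\bar\nu_D,\qquad\|(X^TX-\lambda h(r)I)z\|=\|(1-s/r)\xi\|_{L^2(\bar\nu_D)}.\tag{11}$$
Both quantities converge uniformly in $r\in\mathcal I$.

Cut the interval $\lambda h(\mathcal I)$ into $d^{5/8+o(1)}$ bins of length at most $d^{-1/8}$. For each bin, take the span of the eigenvectors of $X^TX$ with eigenvalue in the bin, and let $V$ be its subspace orthogonal to $b$, $z$ and $m$. Discard the bins with $\dim V<d^{1/4}$. The remaining spaces are mutually orthogonal and have total dimension $d\,\pi_D(\mathcal I)-o(d)$.

Let $u\in V$ be a unit vector, let $w=(u+z)/\|u+z\|$, and let $\lambda h(r)$ be a point of the bin. Then
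$$|\langle X^T\mathbf y,w\rangle|\le|\langle X^T\mathbf y,z\rangle|,\qquad\|(X^TX-\lambda h(r)I)w\|\le d^{-1/8}+\|(X^TX-\lambda h(r)I)z\|.$$
By (11) and admissibility, Lemma 5 applies to all these $w$ once $d$ is large. Now apply Lemma 6, using $\lambda\mu=\sqrt d$, (8) and (9). Uniformly over the bins,
$$\mathbb E\|P_V\hat\theta\|^2\ge\frac{\dim V}{d}\big(\Lambda(\xi)^2-o(1)\big).$$
Since $V\perp m$, the left side is a variance. Summing over the bins gives
$$\omega_d(\mathcal I)\ge\big(\min_{\mathcal I}h\big)\,\Lambda(\xi)^2\,\pi_D(\mathcal I)-o(1).$$

Apply this to slightly larger closed intervals, pass to the weak limit, and shrink the intervals back to $\mathcal I$. This gives
$$\omega(\mathcal I)\ge\big(\min_{\mathcal I}h\big)\,\Lambda(\xi)^2\,\pi(\mathcal I).$$
By the Lebesgue–Besicovitch differentiation theorem, the absolutely continuous part of $\omega$ has density at least $h\sigma_*^2$ with respect to $\pi$, almost everywhere on $(0,1)$. This proves (10).

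**Step 3: duality.** Fix $r$ with $\sigma_*(r)<\infty$, which by (10) is $\pi$-almost every $r\in(0,1)$. Give $\mathbb R\times L^2(\bar\nu)$ the norm $\Gamma^*(\cdot,\|\cdot\|)$, whose dual is $\Gamma(\cdot,\|\cdot\|)$. By the definition of $\sigma_*$, $\Lambda$ induces a functional of norm at most $\sigma_*(r)$ on the image of
$$\xi\mapsto\Big(\frac1Y\int\xi\,d\bar\nu,\ (1-s/r)\xi\Big).$$
The Hahn–Banach theorem provides $a(r)\in\mathbb R$ and $Q\in L^2(\bar\nu)$ such that
$$\phi(s)=a(r)+(1-s/r)Q(s)\quad\bar\nu\text{-a.e.},\qquad\Gamma\big(Ya(r),\|Q\|\big)\le\sigma_*(r).$$

Put $\Delta(r,s)=(a(r)-\phi(s))/(r-s)$ for $s\ne r$, and $\Delta(r,r)=0$. Then
$$a(r)-\phi(s)=(r-s)\Delta(r,s)\quad\bar\nu\text{-a.e.},\qquad r\,\Gamma\Big(\frac{Ya(r)}{r},\ \|\Delta(r,\cdot)\|_{L^2(\bar\nu)}\Big)\le\sigma_*(r).$$
These are Borel conditions on the pair $(r,a(r))$, so measurable selection lets us take $a$ measurable.

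Combine this with (7), (9), (10) and the identity $h(r)r^2=r(1-r)$:
$$\mathcal R\ge\bar J(a,\phi,\Delta):=\frac12\int_{(0,1)}h(1-h\phi)^2d\nu+\frac12\int\Gamma\Big(\frac{Ya(r)}{r},\ \|\Delta(r,\cdot)\|_{L^2(\bar\nu)}\Big)^2d\bar\pi .$$

**Step 4: from the triple to a filter.** For a filter, $\bar J(p,p,p[\cdot,\cdot])=J$. It remains to approximate our triple by triples of this form.

Write $(a,\phi,\Delta)=(r+a_1,\ s+\phi_1,\ 1+\Delta_1)$. Then $a_1(r)-\phi_1(s)=(r-s)\Delta_1(r,s)$ almost everywhere, and $\phi_1(0)=0$. Since $\bar J<\infty$ and $Y>0$, the seminorm
$$\|a_1/r\|_{L^2(\bar\pi)}+\Big(\int_{(0,1)}\frac{1-s}{s^3}\,\phi_1^2\,d\bar\nu\Big)^{1/2}+\|\Delta_1\|_{L^2(\bar\pi\otimes\bar\nu)}\tag{12}$$
is finite. Moreover, $\bar J$ is continuous with respect to it.

First truncate $a_1$ and $\phi_1$ at a large level, and recompute $\Delta_1$ off the diagonal. Truncation is a contraction, so by dominated convergence the change in (12) is arbitrarily small. We may therefore assume that $a_1$ and $\phi_1$ are bounded. Lemma 7 below then gives $g_n\in C^1[0,1]$ with
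$$(g_n,g_n,g_n[\cdot,\cdot])\to(a_1,\phi_1,\Delta_1)\quad\text{in }L^2(\bar\pi)\times L^2(\bar\nu)\times L^2(\bar\pi\otimes\bar\nu).$$

Let $\chi_t(r)=\chi_1(r/t)$, where $\chi_1$ is smooth and nondecreasing, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. For fixed $t>0$, the triples of $\chi_tg_n$ converge in (12) to
$$\big(\chi_ta_1,\ \ \chi_t\phi_1,\ \ \chi_t(s)\Delta_1(r,s)+a_1(r)\chi_t[r,s]\big).$$
Considering $r\le4t$ and $r>4t$ separately shows that $|\chi_t[r,s]|=O(1/r)$, uniformly in $t$ and $s$. By dominated convergence, the displayed triple tends to $(a_1,\phi_1,\Delta_1)$ in (12) as $t\to0$. At $s=0$ this uses $\Delta_1(r,0)=a_1(r)/r$.

Each $p=r+\chi_tg_n$ is a filter. Hence $\mathsf{OPT}(\pi,\nu)\le\bar J\le\mathcal R$. ∎

## C Utility lemma

**Lemma 7.** Let $\bar\pi,\bar\nu$ be finite measures on $[0,1]$. Let $a,\phi$ be bounded measurable functions, and let $\Delta\in L^2(\bar\pi\otimes\bar\nu)$ satisfy $a(r)-\phi(s)=(r-s)\Delta(r,s)$ almost everywhere. Then $(a,\phi,\Delta)$ belongs to the closure $\mathcal M$ of
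$$\{(g,g,g[\cdot,\cdot]):g\in C^1[0,1]\}\quad\text{in }L^2(\bar\pi)\times L^2(\bar\nu)\times L^2(\bar\pi\otimes\bar\nu).$$

*Proof.* We write $\lesssim$ for inequality up to an absolute constant.

*Reduction.* The functions $\arctan(n(r-t))/n$ tend to $0$ uniformly. Their divided differences are bounded by $1$ and tend pointwise to the indicator of $\{(t,t)\}$. On the diagonal, $\bar\pi\otimes\bar\nu$ is carried by countably many points. So $\mathcal M$ contains $(0,0,\Delta')$ for every $\Delta'\in L^2$ supported on the diagonal.

It now suffices to find $g_n\in C^1$ with $g_n\to a$ in $L^2(\bar\pi)$, $g_n\to\phi$ in $L^2(\bar\nu)$, and $g_n[\cdot,\cdot]$ bounded in $L^2$. Indeed, $\mathcal M$ is weakly closed, and any weak limit point of $g_n[\cdot,\cdot]$ agrees with $\Delta$ off the diagonal.

*Construction.* We use a Nadaraya–Watson smoother with a Cauchy kernel. Fix $c\ge1$ and a smooth $a_0$ with $c\|a-a_0\|_{L^2(\bar\pi)}^2\le1$. Let $L=\|a_0'\|_\infty$. For $\tau\in(0,1)$ put
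$$\kappa(t)=\frac1{t^2+\tau^2},\qquad W(t)=c+\int\kappa(t-s)\,d\bar\nu(s),\qquad g(t)=\frac{c\,a_0(t)+\int\kappa(t-s)\phi(s)\,d\bar\nu(s)}{W(t)}.$$

The kernel varies by a factor of at most $3$ over any interval of length $\tau$, and $|\kappa'|\le\kappa/\tau$. The measure $\mathfrak m=\bar\nu/W$ gives each such interval mass at most $2\tau^2$. Compare $\mathfrak m$ with $\tau$ times Lebesgue measure, and use that a convolution of Cauchy densities is Cauchy. This yields
$$\mathfrak m([0,1])\lesssim\tau,\qquad\int\kappa(r-t)\,d\mathfrak m(t)\lesssim1,\qquad\int\kappa(r-t)\kappa(t-s)\,d\mathfrak m(t)\lesssim\kappa(r-s).\tag{13}$$

Define
$$E(r)=\|\Delta(r,\cdot)\|_{L^2(\bar\nu)}^2+c\,(a(r)-a_0(r))^2,$$
so that $\int E\,d\bar\pi\le\|\Delta\|^2+1$. Jensen's inequality gives
$$W(t)\,(g(t)-a(r))^2\le M(r,t):=c\,(a_0(t)-a(r))^2+\int\kappa(t-s)(\phi(s)-a(r))^2\,d\bar\nu(s).\tag{14}$$

*Convergence to $a$.* For $\bar\pi$-almost every $r$ we have $M(r,r)\le E(r)$. Thus
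$$W(r)\,(g(r)-a(r))^2\le E(r),\tag{15}$$
and so $\|g-a\|_{L^2(\bar\pi)}^2\le(\|\Delta\|^2+1)/c$.

*Distant pairs.* Integrate (14) against $\kappa(r-t)\,d\mathfrak m(t)$. Use (13) and $|a_0(t)-a_0(r)|\le L|t-r|$ to get
$$\int\kappa(r-t)(g(t)-a(r))^2\,d\bar\nu(t)\lesssim E(r)+cL^2\tau .$$
By (15), the same bound holds with $g(r)$ in place of $a(r)$. Hence
$$\int_{|t-r|>\tau}g[r,t]^2\,d\bar\nu(t)\lesssim E(r)+cL^2\tau .$$

*Close pairs.* Differentiating the definition of $g$ gives
$$W(t)\,g'(t)=c\,a_0'(t)+\int\kappa'(t-s)(\phi(s)-g(t))\,d\bar\nu(s).$$
A weighted mean minimizes the weighted squared deviation. So Cauchy–Schwarz and $W\ge c$ give
$$g'(t)^2\lesssim\frac{cL^2+M(r,t)/\tau^2}{W(t)}.$$
For $|t-r|\le\tau$ we have $M(r,t)\lesssim E(r)+cL^2\tau^2$ and $\bar\nu([r-\tau,r+\tau])\le5\tau^2W(t)$. By the mean value theorem,
$$\int_{|t-r|\le\tau}g[r,t]^2\,d\bar\nu(t)\lesssim E(r)+cL^2\tau^2 .$$
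Integrating both estimates over $r$ shows that
$$\limsup_{\tau\to0}\|g[\cdot,\cdot]\|^2\lesssim\|\Delta\|^2+1,$$
with a constant that does not depend on $c$.

*Convergence to $\phi$.* By Jensen's inequality again,
$$\|g-\phi\|_{L^2(\bar\nu)}^2\le c\int(a_0-\phi)^2\,d\mathfrak m+\iint\kappa(t-s)(\phi(s)-\phi(t))^2\,d\bar\nu(s)\,d\mathfrak m(t).$$
The first term is $O(\tau)$ by (13). The second is a nonnegative quadratic form in $\phi$. By (13) and the definition of $W$, it is $\lesssim\|\phi\|_{L^2(\bar\nu)}^2$ uniformly in $\tau$, and it is $O(\tau)$ when $\phi$ is Lipschitz. Lipschitz functions are dense in $L^2(\bar\nu)$, so it tends to $0$ for our $\phi$ as well.

Taking $c=n$, and then $\tau$ small enough, produces the required sequence $g_n$. ∎
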